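# OPTIMALITY CONDITIONS FOR CONE-CONVEX PROGRAMS WITH INFINITE-DIMENSIONAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize optimality, with no constraint qualification, for the maximization of a concave function subject to $g(x)\in B$. Here $g$ is $B$-concave and $B$ is any convex cone in any real vector space. The multiplier is a linear functional on the span of the minimal face and need not be continuous.

For a closed convex cone in a Banach space we determine exactly when more is true. Massam's first-order test, formulated with the minimal face, is valid for all differentiable programs over $B$ if and only if every face of $B$ is closed. The same condition is necessary and sufficient for the linearized multiplier rule to hold, and for transfinite facial reduction to reach the minimal face, in all such programs. The multiplier can always be taken continuous if and only if every face of $B$ spans a closed subspace.

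*Subject classification (MSC 2020):* 90C25, 90C46, 90C48.

## 1. Introduction

We study necessary and sufficient conditions of optimality, free of constraint qualifications, for the program

$$\text{(P)}\qquad \text{Maximize } f(x) \text{ such that } x\in\Omega \text{ and } g(x)\in B .$$

Here $X$ and $Y$ are real vector spaces, $\Omega\subset X$ is convex, $B\subset Y$ is a convex cone, $f:\Omega\to\mathbb R$ is concave and $g:\Omega\to Y$ is $B$-concave. The feasible set $A$ is assumed nonempty. We call (P) a *program over $B$*.

For $B=\mathbb R^m_+$, such conditions are due to Ben-Tal et al. (1976). Massam (1979, Theorem 4.2) gave a first-order test for differentiable data and a pointed closed cone in $\mathbb R^m$, using exposed faces. Borwein and Wolkowicz (1981a, 1981b) replaced exposed faces by the minimal face. They obtained a multiplier theorem for every convex cone in a finite-dimensional space, and a procedure, facial reduction, for finding the minimal face. Scott (2025) and Lin et al. (2025) extend the method to sums of convex functions, again in finite dimensions.

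Several infinite-dimensional results are known. Craven and Zlobec (1980) work in Banach spaces and assume a relative radial point in the feasible set. Borwein and Wolkowicz (1982) treat closed cones in topological vector spaces by reduction to a standard multiplier problem. Lewis (1994) reduces the domain in the presence of finitely many linear constraints. The conditions of Thibault (1997) and Jeyakumar et al. (2003) replace the multiplier by a limiting process.

We remove the restriction on the dimension of $Y$ and find the exact scope of the finite-dimensional theory.

1. An exact multiplier rule holds for every program (P), with a possibly discontinuous multiplier on the span of the minimal face (Theorem 4.1). The proof is the classical Hahn–Banach argument. The point is that it needs no relative interior point of that face, and there may be none.

2. Let $Y$ be a Banach space and $B$ closed. Massam's test, with the minimal face, holds for all differentiable programs over $B$ exactly when all faces of $B$ are closed. The same condition characterizes the linearized multiplier rule and the success of transfinite facial reduction. If some face is not closed, all three fail for one program in two variables with entire data. This is our main result, Theorem 4.2.

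3. In the same setting, a continuous multiplier always exists exactly when all faces of $B$ have closed span (Theorem 4.3).

We know of no earlier determination of these classes of cones.

Section 2 contains the lemmata on faces. Section 3 defines the cones of constancy and constructs the example behind the converse statements. The theorems are proved in Section 4. Section 5 compares them with the finite-dimensional results.

## 2. Preliminary results

Cones contain $0$, and $y\le z$ means $z-y\in B$. The map $g$ is *$B$-concave* if
$$\lambda g(x_1)+(1-\lambda)g(x_2)\le g(\lambda x_1+(1-\lambda)x_2)\qquad(x_1,x_2\in\Omega,\ 0\le\lambda\le1).$$
For a real concave function $\phi$, the directional derivative $\phi'(x;d)\in(-\infty,+\infty]$ is both the limit as $\alpha\downarrow0$ and the supremum of $(\phi(x+\alpha d)-\phi(x))/\alpha$.

**DEFINITION 2.1.** A *face* of $B$ is a convex cone $F\subset B$ such that $0\le y\le z\in F$ implies $y\in F$. The smallest face containing $e\in B$ is
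$$F(e)=\{y\in B: y\le te\text{ for some }t>0\}.$$
We put $\operatorname{ri}F=\{e\in F:F(e)=F\}$. We denote by $F^\#$ the set of all linear functionals on $\operatorname{span}F=F-F$, continuous or not, that are nonnegative on $F$.

In finite dimensions $\operatorname{ri}F$ is the usual relative interior. For faces in general vector spaces see Weis (2024) and Scott (2026).

**LEMMA 2.1.** *Let $F$ be a face. Then $B\cap\operatorname{span}F=F$. If $u\le y\le v$ with $u,v\in\operatorname{span}F$, then $y\in\operatorname{span}F$. If $e\in\operatorname{ri}F$, every $y\in\operatorname{span}F$ satisfies $\pm y\le te$ for some $t>0$.*

PROOF. Let $y=a-b$ with $a,b\in F$. Then $\pm y\le a+b\in F$, which gives the first and third statements. For the second, $0\le y-u\le v-u$, and $v-u\in F$ by the first. ∎

In the rest of this section $Y$ is a Banach space and $B$ is closed. A *series in $F$* is an absolutely convergent series $\sum y_n$ with terms in $F$. We write $s$ for its sum, $s_n$ for its partial sums, and $r_n=s-s_n$. A face is *series-closed* if it contains the sum of every series in it (compare Jameson (1972)). Closed faces are series-closed. The next lemma is the usual automatic continuity argument for positive functionals.

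**LEMMA 2.2.** *Let $F$ be series-closed and $\mu\in F^\#$. There is $\kappa$ such that $\mu(y)\le\kappa\|y\|$ on $F$, and the face $F\cap\ker\mu$ is series-closed.*

PROOF. If there is no such $\kappa$, choose $y_n\in F$ with $\|y_n\|\le2^{-n}$ and $\mu(y_n)\ge n$. Both $s$ and $s-y_n$ lie in $F$, so $\mu(s)\ge n$ for all $n$, which is absurd. For a series in $F\cap\ker\mu$ we now have $0\le\mu(s)=\mu(r_n)\le\kappa\|r_n\|\to0$. ∎

**LEMMA 2.3.** *The following are equivalent.*

(i) *Every face of $B$ is closed.*

(ii) *Every series in $B$ satisfies $s\le ts_n$ for some $t>0$ and some $n$.*

(iii) *Every face $F$ contains a point $e$ such that $y\le\|y\|e$ for all $y\in F$.*

*In particular, (i) implies that $\operatorname{ri}F\neq\emptyset$ for every face $F$.*

PROOF. (i)⇒(ii). The increasing union $\bigcup_nF(s_n)$ is a face. Being closed, it contains $s$.

(ii)⇒(iii). Suppose (iii) fails for $F$, and put $y_1=0$. Given $y_1,\dots,y_n\in F$, there is $y_{n+1}\in F$ with $\|y_{n+1}\|\le2^{-n}$ and $y_{n+1}\not\le ns_n$, since otherwise $e=2^nns_n$ would satisfy (iii). By (ii), $s\le ts_k$ for some $t$ and $k$. For $n\ge\max(t,k)$ we obtain $y_{n+1}\le s\le ns_n$, a contradiction.

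(iii)⇒(i). If $y_k\in F$ and $y_k\to y$, then $0\le y\le\|y\|e$, so $y\in F$. ∎

**LEMMA 2.4.** *If $B$ has a face that is not closed, there is a series in $B$ with $\|y_n\|\le\exp(-n^3)$ such that*
$$r_n\not\le\theta s\qquad\text{for all }n\ge1\text{ and all }\theta<1.\tag{1}$$
*For this series, $F(s)$ is not series-closed.*

PROOF. Take a series violating (ii). Grouping consecutive terms and multiplying by a positive constant, we obtain the norm bound and still violate (ii). Since $r_n\le\theta s$ means $(1-\theta)s\le s_n$, this gives (1).

Choose $n_k$ with $\|r_{n_k}\|\le4^{-k}$. Then $z=\sum_k2^kr_{n_k}$ is the sum of a series in $F(s)$. If $z\le ts$, then $r_{n_k}\le t2^{-k}s$ for all $k$, contrary to (1). ∎

**LEMMA 2.5.** *Let $F$ be a face and $e\in\operatorname{ri}F$. Then $\operatorname{span}F$ is closed if and only if every $\mu\in F^\#$ is continuous.*

PROOF. Suppose $\operatorname{span}F$ is closed. It is covered by the closed symmetric convex sets $\{y\in\operatorname{span}F:\pm y\le ne\}$. By Baire's theorem one of them is a neighbourhood of $0$ in $\operatorname{span}F$, and each $\mu\in F^\#$ is bounded on it.

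Conversely, suppose every $\mu\in F^\#$ is continuous. If $-e\in B$, then $F=B\cap(-B)$ is a closed subspace. So assume $-e\notin B$, and put
$$p(y)=\inf\{t\in\mathbb R:y\le te\}\qquad(y\in\operatorname{span}F).$$
If $y\le te$ and $-y\le t'e$, then $t+t'\ge0$. Hence $p$ is finite, and it is sublinear.

We claim that $p\le\kappa\|\cdot\|$ for some $\kappa>0$. Otherwise there are $w_n\to0$ with $p(w_n)=1$. The Hahn–Banach theorem gives linear $\mu_n\le p$ with $\mu_n(w_n)=1$. As $p\le0$ on $-F$, we have $\mu_n\in F^\#$. Also $|\mu_n(y)|\le\max(p(y),p(-y))$. So for every $c\in\ell^1$ the functional $\sum c_n\mu_n$ is defined. It is a difference of two members of $F^\#$, hence continuous. The sequences $(\mu_n(y))_n$ with $\|y\|\le1$ therefore form a weak\* bounded, hence bounded, subset of $\ell^\infty$. This contradicts $\mu_n(w_n/\|w_n\|)\to\infty$.

By the claim, $\pm y\le\kappa\|y\|e$ on $\operatorname{span}F$, and so also on its closure. Lemma 2.1 shows that this closure is $\operatorname{span}F$. ∎

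## 3. The minimal face and the cones of constancy

No topology is needed for the first definitions.

**DEFINITION 3.1.** Put
$$K=\{y\in Y: y\le tg(x)\text{ for some }t>0,\ x\in\Omega\},\qquad W=K\cap(-K),$$
$$B_{\min}=B\cap K,\qquad L=\operatorname{span}B_{\min},\qquad M=\{x\in\Omega:g(x)\in L\}.$$

The set $B_{\min}$ is the minimal face of Borwein and Wolkowicz, and $W$ is the analogue of the joint supporting subspace of Scott (2025).

**LEMMA 3.1.**

(i) *$K$ is a convex cone containing $-B$, and $W$ is a subspace containing $L$.*

(ii) *$B_{\min}$ is the smallest face containing $g(A)$. Each of its points is $\le tg(x)$ for some $t>0$ and $x\in A$.*

(iii) *$M$ is a convex set containing $A$, and $g$ is $B_{\min}$-concave on $M$.*

(iv) *A point $x\in\Omega$ lies in $M$ if and only if $g(x)+tg(x')\in B$ for some $t>0$ and $x'\in A$.*

PROOF. For $t_1,t_2>0$ and $x=(t_1x_1+t_2x_2)/(t_1+t_2)$, concavity gives
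$$t_1g(x_1)+t_2g(x_2)\le(t_1+t_2)g(x),\qquad t_1f(x_1)+t_2f(x_2)\le(t_1+t_2)f(x).\tag{2}$$
So $K$ is closed under addition, and it contains $-B$ because $A\ne\emptyset$. Hence $B_{\min}=B\cap W$, and (i) follows.

If $0\le y\le tg(x)$ with $t>0$, then $x$ is feasible. This gives (ii).

For (iii), let $z$ be a convex combination of $x_1,x_2\in M$, and let $u\in L$ be the corresponding combination of $g(x_1),g(x_2)$. Then $g(z)-u$ lies in $B$ and in $K+K\subset K$. So it lies in $B_{\min}$, and $g(z)\in L$.

For (iv), if $g(x)\in L$, then $-g(x)\le tg(x')$ with $x'\in A$, by (ii). Conversely, if $g(x)+tg(x')\in B$ with $x'\in A$, this point lies in $B\cap K$, so $g(x)\in L$. ∎

**DEFINITION 3.2.** Let $\bar x\in A$. The *cone of constancy* and the *multiplier cone* at $\bar x$ are
$$D=\{d\in X:\bar x+\alpha d\in M\text{ for some }\alpha>0\},\qquad N=\{\mu\in B_{\min}^\#:\mu g(\bar x)=0\}.$$
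When $Y$ is normed, we call $g$ *differentiable at $\bar x$* if there is a linear map $\nabla g(\bar x):X\to Y$ such that
$$q_d(\alpha)=\frac{g(\bar x+\alpha d)-g(\bar x)}{\alpha}\longrightarrow\nabla g(\bar x)d\qquad(\alpha\downarrow0)$$
for every $d$ with $\bar x+\alpha d\in\Omega$ for small $\alpha>0$. In that case $C(g,B,\bar x)$ is the set of those $d$ for which, for all small $\alpha>0$,
$$g(\bar x)+\alpha\nabla g(\bar x)d\in\operatorname{ri}B_{\min},\qquad g(\bar x+\alpha d)-g(\bar x)-\alpha\nabla g(\bar x)d\in-B_{\min}.$$

This is Massam's generalized cone of constancy, with $B_{\min}$ in place of her smallest exposed face. The next definition is the facial reduction of Borwein and Wolkowicz (1981b), continued transfinitely.

**DEFINITION 3.3.** A *reducing sequence of length $\gamma$*, where $\gamma$ is an ordinal, is a family of faces $(F_\beta)_{\beta\le\gamma}$ formed as follows. We start from $F_0=B$ and take intersections at limit ordinals. For $\beta<\gamma$ we put $F_{\beta+1}=F_\beta\cap\ker\mu_\beta$, where $\mu_\beta\in F_\beta^\#$ is nonzero and
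$$\mu_\beta g(x)\le0\quad\text{for all }x\in M_\beta=\{x\in\Omega:g(x)\in\operatorname{span}F_\beta\}.$$

The faces decrease strictly. By induction each contains $g(A)$, and hence $B_{\min}$.

The following example shows what a single nonclosed face does to a first-order theory.

**EXAMPLE 3.1.** Let $B$ be a closed convex cone in a Banach space, with a face that is not closed. Take the series of Lemma 2.4 and fix an integer $k\ge0$. Let $\psi(u)=au^{2k}\exp(-u^2)$, with $a$ chosen so that $\int_0^\infty\psi=1$, and let $c=\int_0^\infty u\psi(u)\,du$.

Define $\phi$ by $\phi''=\psi$ and $\phi(0)=\phi'(0)=0$. It is entire, convex on $\mathbb R$, and bounded by a multiple of $\exp(2|z|^2)$ on $\mathbb C$. For real $t$ we have $\phi(t)=\int_0^\infty\max(|t|-u,0)\psi(u)\,du$, so
$$\max(|t|-c,0)\le\phi(t)\le|t|.$$
On $X=\Omega=\mathbb R^2$ put
$$h(t)=\sum_{n\ge1}\frac{\phi(nt)}{n}\,y_n,\qquad g(x)=x_2s-h(x_1),\qquad g_0(x)=x_2s,\qquad f(x)=x_1-x_2 .$$
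Both $g$ and $g_0$ are $B$-concave. For every $R$ we have $\sum_n\|y_n\|\max_{|z|\le R}|\phi(nz)|<\infty$. By Cauchy's estimates, $h$ is therefore the sum of an everywhere convergent power series, with no terms of degree less than $2k+2$. Moreover
$$0\le h(t)\le|t|s,\qquad h(t)\ge(|t|-c/n)\,r_n\quad(n\ge1).\tag{3}$$

*The feasible set of $g$ is $\{x:x_2\ge|x_1|\}$.* These points are feasible by (3). Conversely, let $x_2s\ge h(x_1)$. If $x_2<0$, then $s\le0$, contrary to (1). If $0\le x_2<|x_1|$, choose $n$ with $|x_1|-c/n>x_2$. Then (3) gives $r_n\le\theta s$ with $\theta=x_2/(|x_1|-c/n)<1$, again contrary to (1).

*The minimal face is $F(s)$ for both $g$ and $g_0$.* Indeed, both maps are $\le x_2s$, and both equal $s$ at $(0,1)$. Since $h(t)\in F(s)$, at $\bar x=0$ both programs have
$$M=D=\mathbb R^2,\qquad C(\cdot,B,0)=\{d:d_2>0\}.$$

So the two programs have the same objective, minimal face and cones of constancy, and the same derivatives at $0$ up to order $2k+1$. Yet $0$ is optimal for $g$, and it is not optimal for $g_0$, for which $(2,1)$ is feasible.

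## 4. Characterizations of optimality

We first give primal and dual conditions that hold for every program. We then find the cones for which they can be expressed through $\nabla g(\bar x)$, and those for which the multiplier can be taken continuous.

**THEOREM 4.1.** *Let $B$ be any convex cone in a real vector space, and let $\bar x$ be feasible for (P). The following are equivalent.*

(a) *$\bar x$ is optimal.*

(b) *There is no $d\in D$ such that $f'(\bar x;d)>0$ and $(\mu g)'(\bar x;d)\ge0$ for all $\mu\in N$.*

(c) *Some $\mu\in N$ satisfies $f'(\bar x;d)+(\mu g)'(\bar x;d)\le0$ for all $d\in D$.*

(d) *Some $\mu\in N$ satisfies $f(x)+\mu g(x)\le f(\bar x)$ for all $x\in M$.*

*In (d), $\mu$ can be chosen with a linear extension to $W$ for which the inequality holds whenever $g(x)\in W$.*

PROOF. By Lemma 3.1(iii), $\mu g$ is concave on $M$ for $\mu\in N$. So the derivatives exist, and (d)⇒(c)⇒(b).

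(b)⇒(a). Suppose $x\in A$ and $f(x)>f(\bar x)$. Then $d=x-\bar x$ lies in $D$ and $f'(\bar x;d)>0$. Also $(\mu g)'(\bar x;d)\ge\mu g(x)\ge0$ for all $\mu\in N$, contrary to (b).

(a)⇒(d). Call $(t,x)\in(0,\infty)\times\Omega$ *admissible* for $y$ if $y\le tg(x)$, and call $t(f(\bar x)-f(x))$ its *cost*. For $y\in W$, let $p(y)$ be the infimum of the costs of the admissible pairs.

By (2), admissible pairs for $y_1$ and $y_2$ combine into an admissible pair for $y_1+y_2$ whose cost is at most the sum of the two costs. A pair admissible for $0$ has $x\in A$, so its cost is nonnegative by (a). For $y\in W$, both $y$ and $-y$ have admissible pairs. It follows that $p$ is finite and sublinear on $W$.

Choose a linear $\mu\le p$ on $W$. If $y\in B_{\min}$, then $(1,\bar x)$ is admissible for $-y$, so $\mu(y)\ge0$. If $g(x)\in W$, then $(1,x)$ is admissible for $g(x)$, so
$$\mu g(x)\le f(\bar x)-f(x).$$
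Taking $x=\bar x$ gives $\mu g(\bar x)=0$. This proves (d) and the last assertion. ∎

If $\Omega=X$ and $g$ is affine, then $g(x)+g(2\bar x-x)=2g(\bar x)\in B$. Hence $g(X)\subset W$, and the extended inequality holds on all of $X$. For polynomial constraints, (c) can be linearized whatever the cone.

**COROLLARY 4.1.** *Let $B$ be any convex cone, $\Omega=X$ and $\bar x\in A$. Suppose that $\alpha\mapsto g(\bar x+\alpha d)$ is a polynomial for each $d$, and let $\nabla g(\bar x)d$ be its coefficient of $\alpha$. Then $\nabla g(\bar x)D\subset L$, and $\bar x$ is optimal if and only if some $\mu\in N$ satisfies $f'(\bar x;d)+\mu\nabla g(\bar x)d\le0$ for all $d\in D$.*

PROOF. For $d\in D$ the polynomial takes values in $L$ on an interval, so its coefficients lie in $L$. Thus $(\mu g)'(\bar x;d)=\mu\nabla g(\bar x)d$, and Theorem 4.1(c) applies. ∎

Two more lemmata are needed for the main theorem.

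**LEMMA 4.1.** *Let $B$ be a closed convex cone in a Banach space. Let $B_{\min}$ be closed and $g$ differentiable at $\bar x\in A$. If $\alpha>0$ and $\bar x+\alpha d\in M$, then*
$$\rho(\alpha)=\nabla g(\bar x)d-q_d(\alpha)\in B_{\min}.$$
*For $d\in D$ and $\mu\in B_{\min}^\#$, we have $\nabla g(\bar x)d\in L$ and $(\mu g)'(\bar x;d)=\mu\nabla g(\bar x)d$.*

PROOF. For $0<\alpha'<\alpha$, Lemma 3.1(iii) gives $q_d(\alpha')-q_d(\alpha)\in B_{\min}$. Letting $\alpha'\downarrow0$ gives $\rho(\alpha)\in B_{\min}$, and hence $\nabla g(\bar x)d\in L$. By Lemma 2.2, $0\le\mu\rho(\alpha)\le\kappa\|\rho(\alpha)\|$, which tends to $0$ with $\alpha$. ∎

**LEMMA 4.2.** *A reducing sequence with $F_\gamma\ne B_{\min}$ and $\operatorname{ri}F_\gamma\neq\emptyset$ can be extended by one step.*

PROOF. We first show by induction that, for $x,x'\in M_\beta$ and $z=\lambda x+(1-\lambda)x'$ with $0\le\lambda\le1$,
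$$b=g(z)-\lambda g(x)-(1-\lambda)g(x')\in F_\beta.\tag{4}$$
This is clear for $\beta=0$. It passes to limit ordinals because the sets $M_\beta$ decrease. If $x,x'\in M_{\beta+1}$, the induction hypothesis gives $b\in F_\beta$ and $z\in M_\beta$. Then $0\le\mu_\beta(b)=\mu_\beta g(z)\le0$, so $b\in F_{\beta+1}$.

By (4), the set
$$K_\gamma=\{tg(x)-y:t>0,\ x\in M_\gamma,\ y\in F_\gamma\}$$
is a convex cone in $\operatorname{span}F_\gamma$. It contains $-F_\gamma$, because $g(A)\subset F_\gamma$.

Let $e\in\operatorname{ri}F_\gamma$. By Lemma 2.1, $-e$ is an algebraic interior point of $K_\gamma$ in $\operatorname{span}F_\gamma$. On the other hand $e\notin K_\gamma$, since otherwise $e\in B\cap K$ and $F_\gamma=B_{\min}$. The algebraic separation theorem gives a nonzero linear functional on $\operatorname{span}F_\gamma$ that is bounded above, hence nonpositive, on $K_\gamma$. It serves as $\mu_\gamma$. ∎

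**THEOREM 4.2.** *Let $B$ be a closed convex cone in a Banach space $Y$. The following are equivalent.*

(a) *Every face of $B$ is closed.*

(b) *For every program over $B$ and every feasible $\bar x$ at which $g$ is differentiable, $\bar x$ is optimal if and only if the following system is inconsistent:*
$$\text{(S)}\qquad f'(\bar x;d)>0,\qquad d\in C(g,B,\bar x).$$

(c) *For every such program and point, $\bar x$ is optimal if and only if there is $\mu\in N$ such that*
$$\nabla g(\bar x)d\in L\quad\text{and}\quad f'(\bar x;d)+\mu\nabla g(\bar x)d\le0\qquad\text{for all }d\in D .$$

(d) *Every program over $B$ has a reducing sequence that ends at $B_{\min}$.*

*If (a) holds, every reducing sequence can be continued to $B_{\min}$, and its length is countable when $Y$ is separable. If (a) fails, then (b), (c) and (d) all fail for one program with $X=\Omega=\mathbb R^2$, $f$ linear and $g$ entire.*

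PROOF. (a)⇒(c). Combine Theorem 4.1(c) with Lemma 4.1.

(a)⇒(b). Let $d$ solve (S). The two conditions defining $C(g,B,\bar x)$ give $g(\bar x+\alpha d)\in L$ for small $\alpha>0$, so $d\in D$. For $\mu\in N$, Lemma 4.1 gives
$$\alpha(\mu g)'(\bar x;d)=\mu\big(g(\bar x)+\alpha\nabla g(\bar x)d\big)\ge0 .$$
By Theorem 4.1(b), $\bar x$ is not optimal.

Conversely, let $x\in A$ and $f(x)>f(\bar x)$. By Lemmata 2.3 and 3.1(ii), there is $\hat x\in A$ with $g(\hat x)\in\operatorname{ri}B_{\min}$. Choose $\lambda\in(0,1)$ so small that $x_\lambda=(1-\lambda)x+\lambda\hat x$ satisfies $f(x_\lambda)>f(\bar x)$. Put $d=x_\lambda-\bar x$, so that $f'(\bar x;d)>0$. For $0<\alpha\le1$, Lemma 4.1 gives
$$g(\bar x+\alpha d)-g(\bar x)-\alpha\nabla g(\bar x)d=-\alpha\rho(\alpha)\in-B_{\min}.$$
Therefore $g(\bar x)+\alpha\nabla g(\bar x)d$ lies in $B_{\min}$, and
$$g(\bar x)+\alpha\nabla g(\bar x)d\ \ge\ g(\bar x+\alpha d)\ \ge\ \alpha g(x_\lambda)\ \ge\ \alpha\lambda g(\hat x).$$
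So this point lies in $\operatorname{ri}B_{\min}$, and $d$ solves (S).

(a)⇒(d). By Lemmata 2.3 and 4.2, a reducing sequence can be extended as long as its last face is not $B_{\min}$. The faces decrease strictly, so the transfinite recursion stops, and it stops at $B_{\min}$.

If $Y$ is separable, fix a countable base of open sets. For each $\beta<\gamma$, some member of the base meets $F_\beta$ and misses the closed set $F_{\beta+1}$. Different ordinals give different members, so $\gamma$ is countable.

*Suppose now that (a) fails.* Take the program of Example 3.1, for which $\bar x=0$ is optimal. The direction $d=(2,1)$ solves (S), so (b) fails. The inequality in (c) reads $d_1-d_2+d_2\mu(s)\le0$, which is false for $d=(1,0)$, so (c) fails.

Finally, $B$ is series-closed, and intersections of series-closed faces are series-closed. By Lemma 2.2 and induction, every face in every reducing sequence is series-closed. By Lemma 2.4, $B_{\min}=F(s)$ is not. So (d) fails. ∎

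The failure in (d) cannot be repaired by using the face at which the reduction stops. Let $F$ be any face in a reducing sequence for Example 3.1, and let $\mu\in F^\#$. By Lemma 2.2,
$$f(t,0)+\mu g(t,0)\ge t-\kappa\|h(t)\|>0\qquad\text{for small }t>0.\tag{5}$$
So no member of $F^\#$ is a multiplier.

**THEOREM 4.3.** *Let $B$ be a closed convex cone in a Banach space $Y$. The following are equivalent.*

(a) *Every face of $B$ has closed span.*

(b) *For every program over $B$ and every optimal $\bar x$, some $\mu\in N$ satisfying Theorem 4.1(d) is the restriction of a continuous linear functional on $Y$.*

*If (a) fails, then (b) fails for a program in which $X=\Omega$ is a separable Hilbert space and $f,g$ are continuous.*

PROOF. Assume (a). Every face is closed, by Lemma 2.1. By Lemmata 2.3 and 2.5, every $\mu\in N$ is continuous on $L$, and so extends continuously to $Y$.

Assume that (a) fails. If some face is not closed, use Example 3.1. The estimate (5) applies to any continuous $\mu$, so (b) fails.

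If all faces are closed, take a face $F$ whose span is not closed. Lemmata 2.3 and 2.5 provide $e\in\operatorname{ri}F$ and a discontinuous $\mu\in F^\#$. Choose $v_n\in\operatorname{span}F$ with $\|v_n\|\le1/n$ and $\mu(v_n)=1$. Then choose $0<\varepsilon_n\le2^{-n}$ with $\pm\varepsilon_nv_n\le2^{-n}e$. On $X=\mathbb R\times\ell^2$ define the bounded linear map
$$g(\xi,x)=\xi e+\sum_nx_n\varepsilon_nv_n .$$
We have $\pm g(\xi,x)\le(|\xi|+\|x\|)e$. So $g(X)\subset\operatorname{span}F$ by Lemma 2.1, and $f=-\mu g$ is a continuous linear functional.

Feasible points are mapped into $F$, so the origin is optimal. Since $g(1,0)=e$, we have $B_{\min}=F$ and $M=X$. If $\nu\in N$ satisfies Theorem 4.1(d), the linear functional $\nu g-\mu g$ is nonpositive on $X$, hence zero. Thus $\nu(v_n)=1$ for all $n$, and $\nu$ is discontinuous. ∎

**EXAMPLE 4.1.** We apply the theorems to some standard cones.

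(i) The cone $\{(t,z):\|z\|\le t\}$ over a strictly convex Banach space has as faces only $\{0\}$, rays and itself. It satisfies condition (a) of both Theorems 4.2 and 4.3. Condition (ii) of Lemma 2.3 passes to finite products and to inverse images under bounded linear maps. So the test (S) is valid for every cone defined by finitely many second-order cone inequalities in a Hilbert space.

(ii) Let $S$ be a compact injective operator on $\ell^2$, and let $B=\{(t,Sz):\|z\|\le t\}$. The faces are $\{0\}$, rays and $B$, and they are closed. The span of $B$ is not closed. So the classes of cones in Theorems 4.2 and 4.3 differ.

(iii) The positive cone of an infinite-dimensional Banach lattice violates Lemma 2.3(ii), as a series of disjoint nonzero positive elements shows. The cone of positive operators on an infinite-dimensional Hilbert space does too. For these cones (S) is not valid in general, but Theorem 4.1 applies.

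To see a multiplier in case (iii), take $B=\ell^2_+$ in Example 3.1, with $y_n$ equal to $\exp(-n^3)$ times the $n$th unit vector. Then $L$ consists of the $y$ for which $y(n)/s(n)$ is bounded. Let $\mu(y)$ be a Banach limit of this sequence. Then $\mu h(t)=|t|$, and $f+\mu g=x_1-|x_1|\le0$ on $\mathbb R^2$.

**EXAMPLE 4.2.** Every countable ordinal $\gamma\ge1$ occurs as the necessary length of a reduction, even for cones whose faces have closed span. We use sums of nested balls, a device employed in finite dimensions by Roshchina et al. (2018).

Let $(u_\beta)_{\beta<\gamma}$ be an orthonormal basis of a Hilbert space $H$. Let $H_\beta$ be the closed span of $\{u_\delta:\delta\ge\beta\}$, and $U_\beta$ its closed unit ball. Choose summable $\varepsilon_\beta>0$ and put
$$Q_\beta=\sum_{\beta\le\delta<\gamma}\varepsilon_\delta U_\delta,\qquad Q_\gamma=\{0\},\qquad B=\{t(1,z):t\ge0,\ z\in Q_0\}.$$
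The set $Q_0$ is convex and weakly compact, so $B$ is closed.

*Every nonempty face $G$ of $Q_0$ is a translate of some $Q_\beta$.* Consider the representations $\sum\varepsilon_\delta a_\delta$, with $a_\delta\in U_\delta$, of the points of $G$. Let $\beta$ be the least index for which $\|a_\beta\|<1$ occurs, and let $\beta=\gamma$ if there is none. For $\delta<\beta$, averaging and strict convexity show that $a_\delta$ is the same in all these representations. Hence $G\subset w+Q_\beta\subset Q_0$ for some $w$. Moreover $G$ contains an interior point of $w+Q_\beta$ relative to $w+H_\beta$. As $G$ is a face, $G=w+Q_\beta$. In particular, all faces of $B$ have closed span.

Put $w_\beta=\sum_{\delta<\beta}\varepsilon_\delta u_\delta$, and let $g$ be constant with value $(1,w_\gamma)$. *In every reducing sequence, $F_\beta$ is the cone over $w_\beta+Q_\beta$.*

Suppose this holds at $\beta<\gamma$. On this base, $\mu_\beta$ is a constant minus a linear functional of $z\in H_\beta$. The functional is bounded above on $\varepsilon_\beta U_\beta$, so it equals $\langle v,z\rangle$ for some $v\in H_\beta$. Since $\mu_\beta\neq0$ vanishes at $(1,w_\gamma)$, we have $v\ne0$, and $\langle v,\cdot\rangle$ attains its maximum over $Q_\beta$ at $\sum_{\delta\ge\beta}\varepsilon_\delta u_\delta$. Then $u_\beta$ maximizes it over $U_\beta$, so $v$ is a positive multiple of $u_\beta$. This gives the claim for $\beta+1$.

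At a limit ordinal $\beta$, the base of $F_\beta$ is a translate of some $Q_{\beta'}$. It contains $w_\beta+Q_\beta$ and lies in $w_\delta+H_\delta$ for every $\delta<\beta$. Hence $\beta'=\beta$. Since $Q_\beta$ is bounded, the base is $w_\beta+Q_\beta$.

The argument also shows that $w_\gamma$ is an extreme point of $Q_0$, because the choice $v=u_\beta$ is available at each step. So $B_{\min}$ is the ray through $(1,w_\gamma)$, and reaching it takes exactly $\gamma$ steps.

## 5. Reduction to the known results

Let $Y=\mathbb R^m$. Every face of a closed convex cone then has closed span and is closed, so Theorems 4.2 and 4.3 apply.

Suppose that $\Omega=X$, that $f$ and $g$ are differentiable, and that $B$ is closed, pointed and of dimension $m$. Let $T$ be the tangent cone to $B$ at $g(\bar x)$. Massam's system asks for $\nabla f(\bar x)d>0$ and $\nabla g(\bar x)d\in T$, where the boundary of $T$ is allowed only for $d$ in her cone of constancy. That cone is defined through the intersection $B^=$ of the exposed faces containing $g(A)$.

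If $B_{\min}$ is exposed or equals $B$, then $B^==B_{\min}$ and her system is equivalent to (S). Indeed, $d\in C(g,B,\bar x)$ implies $\nabla g(\bar x)d\in T$. And if $\nabla g(\bar x)d\in\operatorname{int}T$, then $g(\bar x)+\alpha\nabla g(\bar x)d$ and $g(\bar x+\alpha d)$ lie in $\operatorname{int}B$ for small $\alpha>0$, so that $B_{\min}=B$ and $d\in C(g,B,\bar x)$. In this case her Theorem 4.2 is contained in ours.

Her statement needs this restriction. Let $F$ be a proper face that is not exposed, let $g$ be constant with value $e\in\operatorname{ri}F$, and let $f(x)=x$ on $\mathbb R$. Then $e\notin\operatorname{ri}B^=$, so her cone of constancy is empty. Also $\nabla g(\bar x)d=0$ lies on the boundary of $T$. Her system is therefore inconsistent, although no point is optimal.

For an arbitrary convex cone in $\mathbb R^m$, the equivalence of (a) and (d) in Theorem 4.1 is the multiplier theorem of Borwein and Wolkowicz (1981a).

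For $B=\mathbb R^m_+$ and $\Omega=X$, let $\mathcal P^=$ index the constraints that vanish on $A$. Then $L=\{y:y_j=0\text{ for }j\in\mathcal P^=\}$, and $D$ consists of the directions along which every $g_j$ with $j\in\mathcal P^=$ is initially constant. For differentiable data, Theorem 4.2(c) becomes the condition of Ben-Tal et al. (1976):
$$\nabla f(\bar x)d+\sum_{j\notin\mathcal P^=}\mu_j\nabla g_j(\bar x)d\le0\quad(d\in D),\qquad\mu_j\ge0,\quad\mu_jg_j(\bar x)=0 .$$

**REMARKS.** 1. Theorem 4.1 covers any family of concave inequalities $g_j\ge0$, $j\in J$, by taking $B=\mathbb R^J_+$. No compactness or boundedness is needed. By Lemma 3.1(iv), $M$ consists of the points whose violations are dominated, for all $j$ at once, by a multiple of the slacks at one feasible point.

2. For a closed cone in a Banach space, one may ask for a continuous multiplier that is nonnegative on all of $B$. It exists for every program with an optimal point if and only if, for every face $F$, each $\mu\in F^\#$ extends to such a functional. Sufficiency follows from Theorem 4.1. For necessity, take $X=\operatorname{span}F$, let $g$ be the inclusion, and let $f=-\mu$. In finite dimensions these are the nice cones; see Pataki (2013).
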